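# Local public goods with admission control and link formation: The message cost of Nash implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the provision of local public goods when the network is itself part of the decision. There are $N\ge3$ users with private, concave, quasi-linear utilities, which may include a fixed cost of membership. A mechanism selects actions, taxes, and an admissible subnetwork, possibly empty, of an undirected candidate network with $L$ links. Let $\mathcal T$ be the set of connected components of admissible subnetworks. Let $D$ be the sum, over these components, of the number of users plus twice the number of links. For pure Nash equilibria we prove the following.

(i) A game form with at most $D+2N+2L$ real coordinates, plus one finite label per user, balances the budget at all messages. Its equilibria yield exactly the efficient and individually rational allocations.

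(ii) On every candidate network, no regular (for example, semialgebraic) game form with fewer than $D-|\mathcal T|$ real coordinates guarantees any positive fraction of the optimal welfare. For admission control on a connected network, this determines the least dimension up to a factor $1+O(1/N)$. That dimension is exponential in $N$ whenever every user has at least three neighbors.

(iii) Consider admission control with bounded Lipschitz utilities and fixed maximum degree $\Delta\ge3$. On the worst sufficiently large networks, a small welfare loss of $\varepsilon$ per user takes $\Theta(\varepsilon^{-(\Delta+1)/2})$ bits per user on average. This is the same order as revealing the utility functions.

## I. Introduction

In many networks the participants and their connections have to be chosen along with their actions. A wireless operator decides which transmitters to admit as well as their powers. Neighboring towns decide which facilities to share as well as how much to spend on them. Laboratories decide with whom to collaborate as well as how much research to do. In each case an action is a local public good, and the set of users that it reaches depends on the network that is formed.

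When the network is given and utilities are concave, locality keeps communication small: a user needs to discuss only quantities and prices in its own neighborhood. Communication is also small when there are no actions and only the network is chosen. A user with few potential neighbors can then report its value for each of its few possible neighborhoods.

One might therefore expect a price on each action, together with a fee on each link or membership, to solve the combined problem. We show that no mechanism of comparable size does so, and we determine how large a mechanism must be.

### A. Literature survey

Sharma and Teneketzis [1], building on Hurwicz [2], give a budget-balanced and individually rational mechanism that implements the optimum of a given network in Nash equilibria. A user sends two numbers for each action that affects it. They leave admission control and network formation as open problems. Later mechanisms add local message exchange and learning guarantees for a given set of users [3], [4]. For a given network of bounded degree, an approximate optimum can even be computed with a polylogarithmic average number of bits per user [5], [6].

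The study of endogenous membership goes back to Tiebout [7]. Mas-Colell [8] supports efficient public projects by personalized nonlinear prices. Diamantaras, Gilles and Scotchmer [9] attach a separate system of commodity prices to each project. Bloch and Jackson [10] support efficient networks by network-contingent transfers. The prices in our mechanism are of these kinds, and we show that their number cannot be substantially reduced. Sequential mechanisms such as that of Mutuswami and Winter [11] rely on users knowing one another's utilities, and lie outside our framework.

Minimal message spaces for convex economies were studied by Mount and Reiter [12], Sato [13], and Reichelstein and Reiter [14]. Calsamiglia [15] showed that no finite dimension suffices under increasing returns.

The closest lower bounds are those of Nisan and Segal [16] and Segal [17]. They show that verifying efficiency amounts to revealing supporting prices, and derive exponential bounds for combinatorial auctions. In those auctions a bidder values exponentially many bundles. Exponential certificates also occur in mixed-integer convex optimization, for an objective that depends on all the variables [18]. In our problem each user may have just three potential neighbors and one concave function of four variables.

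We use the standard argument of [12], [16], which exchanges users between two economies. The new ingredient is a construction of local concave utilities to which it can be applied.

### B. Contribution of the paper

The results concern pure Nash equilibria, undirected candidate networks with $N\ge3$ users, and concave quasi-linear utilities that may include membership costs.

1. We give a game form for the joint choice of the network and the actions. It keeps the three properties of [1]: Nash implementation, individual rationality, and budget balance on and off equilibrium (Theorem 1).
2. We prove a nearly matching lower bound on the dimension of regular game forms, separately for every candidate network. It holds even if only a positive fraction of the optimal welfare is required (Theorem 2 and Corollary 1).
3. For admission control with bounded Lipschitz utilities and fixed maximum degree at least three, we determine the worst-case number of bits needed for approximate efficiency in large networks, up to a constant factor. This result needs no regularity condition (Theorem 3).

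Section II presents the model. Section III presents the game form and the theorems. Section IV lists open questions, and the appendices contain the proofs.

**Notation used in the paper:** For a graph $G$, we write $i\in G$ if $i$ is a vertex and $ij\in G$ if $ij$ is a link. The number of vertices is $|G|$, and
$$e(G):=|G|+2\,(\text{number of links of }G).$$
The graph with no vertices is $\emptyset$. We write $T\sqsubset G$ if $T$ is a connected component of $G$. The indicator of a statement is $\mathbf 1[\cdot]$.

## II. The provisioning problem with an endogenous network

### A. The network model (M)

There is a set of users $\mathcal N=\{1,\dots,N\}$, $N\ge3$, and an operator who only redistributes taxes. An undirected *candidate network* $\Gamma$ on $\mathcal N$, with $L$ links, describes who can affect whom. The set $\mathcal R_i$ consists of $i$ and its neighbors in $\Gamma$.

**Assumption 1.** The network that is formed belongs to a publicly known family $\mathcal G$ of subgraphs of $\Gamma$, and $\emptyset\in\mathcal G$.

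An *alternative* is a pair $(G,a)$ with $G\in\mathcal G$ and $a\in\mathbb R^N$. The users in $G$ are *admitted*, and the actions of the other users are ignored. The *view* of an admitted user $i$ is the vector $z^i(G,a)\in\mathbb R^{\mathcal R_i}$ given by
$$z^i_i(G,a)=a_i,\qquad z^i_j(G,a)=a_j\,\mathbf 1[ij\in G]\quad(j\ne i).$$

**Assumption 2.** User $i$ privately knows a compact interval $\mathcal A_i\ni0$ and a function $u_i$ on $\mathbb R^{\mathcal R_i}$. The function is finite, continuous and concave on $\{z:z_i\in\mathcal A_i\}$, and equals $-\infty$ elsewhere.

**Assumption 3.** User $i$ maximizes $U_i(G,a)-t_i$, where $t_i$ is its tax and
$$U_i(G,a)=\begin{cases}u_i(z^i(G,a)),& i\in G,\\ 0,& i\notin G.\end{cases}$$

Taxes may have either sign and are defined for all users, admitted or not. We allow $u_i(0)<0$, which represents a fixed cost of membership. The lower bounds use this freedom, and they use the fact that a link can carry influence in both directions.

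A profile $u=(\mathcal A_i,u_i)_{i\in\mathcal N}$ is an *economy*. It is *normalized* if every $\mathcal A_i$ equals $[0,1]$ and, on the unit cube, $|u_i|\le1$ and $|u_i(z)-u_i(z')|\le\|z-z'\|_1$.

Our bounds are expressed through
$$\mathcal T:=\{T:\ T\sqsubset G\text{ for some }G\in\mathcal G\},\qquad D:=\sum_{T\in\mathcal T}e(T).$$
For comparison, the message space of [1] on one given network $T$ has dimension $2e(T)$.

### B. Applications

*Application A: Admission control.* Links record which transmitters would interfere with each other. The operator may admit any set of users, and all links between admitted users are active. Here $\mathcal G$ consists of the induced subgraphs of $\Gamma$, and $\mathcal T$ consists of the nonempty connected ones.

*Application B: Link formation.* Links record possible collaborations, and a laboratory benefits from the research of its actual partners. Here $\mathcal G$ consists of the spanning subgraphs of $\Gamma$, together with $\emptyset$. The set $\mathcal T$ consists of all nonempty connected subgraphs.

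Other families $\mathcal G$ can express limits on degrees or on the number of admitted users.

### C. The decentralized problem $(P_D)$

An operator who knew the economy would solve
$$W^*(u):=\max_{G\in\mathcal G,\ a}\ W(G,a),\qquad W(G,a):=\sum_iU_i(G,a).\tag{$P_C$}$$
The maximum exists by Assumption 2, and $W^*(u)\ge0$ by Assumption 1. An allocation $(G,a,t)$ is *efficient* if $(G,a)$ solves $(P_C)$ and $\sum_it_i=0$. It is *individually rational* if $U_i(G,a)-t_i\ge0$ for all $i$.

Problem $(P_D)$ is to obtain such allocations as the Nash equilibria (NE) of a game form that does not depend on $u$, using a message space that is as small as possible. All NE are in pure strategies. As in [1], [14], they can be read as the stationary points of a message exchange, since each user can check its own equilibrium condition.

A game form has message spaces $\mathcal M_i\subseteq\mathbb R^{n_i}\times Z_i$, where $Z_i$ is a discrete set of *labels*, and an outcome function that maps message profiles to allocations. Its *dimension* is $\sum_in_i$. Its *number of bits* is $\log_2|\prod_i\mathcal M_i|$.

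Let $0<\alpha\le1$ and $\eta\ge0$. A game form is *$(\alpha,\eta)$-efficient* on a class of economies if every economy in the class has an NE, and all of its NE satisfy
$$W\ge\alpha W^*-\eta.$$

Any lower bound on dimension must exclude devices such as interleaving the digits of several numbers. We use a weak form of the continuous-selection condition of [12].

**Definition.** Consider families of economies $u^\theta$, with $\theta$ in an open Euclidean ball and $\mathcal A_i=[0,1]$, such that $u_i^\theta(z)$ is continuous and semialgebraic in $(\theta,z)$ for $z_i\in[0,1]$. A game form is *regular* if, whenever all members of such a family have an NE, an NE can be selected continuously in $\theta$ on some nonempty open set.

Every game form with finitely many labels, semialgebraic message spaces and a semialgebraic outcome function is regular. Indeed, the set of pairs $(\theta,m)$ for which $m$ is an NE of $u^\theta$ is semialgebraic by the Tarski–Seidenberg theorem. It has a semialgebraic selection, and such a map is continuous on some open set [19, Chs. 2, 3, 6]. This covers all rules built from finitely many arithmetic operations and comparisons.

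## III. A decentralized mechanism and its message cost

### A. The game form

The game form is built from *contracts*. Each contract names a payer, a payee and a quantity that depends on the alternative. The payment is the quantity multiplied by a real *rate*. User 1 acts as a clearing agent. There are three types of contract.

| Index | Payer | Payee | Quantity | Rate |
|---|---|---|---|---|
| $T\in\mathcal T$ and ordered $(i,j)$ with $ij\in T$ | $i$ | $j$ | $a_j\mathbf 1[T\sqsubset G]$ | $l^T_{ij}$ |
| $T\in\mathcal T$ and $i\in T$, $i\ne1$ | $i$ | $1$ | $\mathbf 1[T\sqsubset G]$ | $\sigma^T_i$ |
| $i\ne1$ | $1$ | $i$ | $\mathbf 1[G\ne\emptyset]$ | $\pi_i$ |

For each contract, fix an *announcer* who is neither its payer nor its payee. This is possible because $N\ge3$. Number the members of $\mathcal G$ by the residues modulo $|\mathcal G|$.

**The message space:** User $i$ sends a label $g_i\in\mathbb Z_{|\mathcal G|}$, an action proposal ${}^ia_j\in\mathbb R$ for each $j\in\mathcal R_i$, and the rates of the contracts that it announces.

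**The outcome function:** The operator forms the network numbered $\sum_ig_i$ and sets
$$a_j=\frac1{|\mathcal R_j|}\sum_{i\in\mathcal R_j}{}^ia_j.$$
The tax $t_i$ is what user $i$ pays under all contracts, minus what it receives.

Letting other users set a user's prices is an idea of Hurwicz [2] and Walker [20]. Modular addition of labels is also a standard device [21].

### B. Properties of the game form

A user can obtain any admissible network and any view, but cannot change the rates that it faces. At an equilibrium all users therefore agree on a best alternative. Their payments cancel, so this alternative maximizes welfare. The first two types of contract are rich enough to produce such agreement, and the third type divides the surplus.

**Theorem 1.** *Under Assumptions 1–3, the game form above has the following properties.*

*(a) The taxes sum to zero at every message profile.*

*(b) In every economy, the NE allocations are exactly the efficient and individually rational allocations. In particular, an NE exists.*

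*(c) The game form is regular, and its dimension is at most $D+2N+2L$.*

The game form looks wasteful. It uses different prices in two components even when they differ only in a remote link, to which the user's utility function makes no reference.

The difficulty is that a remote link changes the actions near it, and these changes reach the user through its neighbors. We construct economies in which every component has optimal welfare zero, while each component uses a different affine piece of every member's utility. To certify that no component yields a surplus, a mechanism must then check the pieces belonging to each component separately.

**Theorem 2.** *Let $\Gamma$ and $\mathcal G$ be as in Model (M), and let $0<\alpha\le1$.*

*(a) A regular game form that is $(\alpha,0)$-efficient on normalized economies has dimension at least $D-|\mathcal T|$.*

*(b) There is $c>0$, depending only on $\Gamma$ and $\mathcal G$, with the following property. For $\eta>0$, any game form that is $(\alpha,\eta)$-efficient on normalized economies has at least $c\,(\alpha/\eta)^{D-|\mathcal T|}$ message profiles.*

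Neither part assumes budget balance or individual rationality. Part (b) does not assume regularity, so the quantity $D-|\mathcal T|$ is not an artifact of that condition.

Let $n^*(\alpha)$ be the least dimension of a regular game form that is $(\alpha,0)$-efficient on all economies.

**Corollary 1.** *Let $0<\alpha\le1$.*

*(a) For admission control and for link formation,*
$$D-|\mathcal T|\le n^*(\alpha)\le D+2|\mathcal T|.$$

*(b) For admission control on a connected $\Gamma$,*
$$(1-1/N)\,D\le n^*(\alpha)\le(1+2/N)\,D.$$

*(c) Suppose that $\Gamma$ is connected and every user has at least three neighbors. Then $n^*(\alpha)\ge2^{N/4}$ for admission control, and $n^*(\alpha)\ge2^{N/2}$ for link formation.*

Thus guaranteeing one percent of the surplus takes almost the same dimension as guaranteeing all of it. On a connected network in which every user has exactly three neighbors, the mechanism of [1] uses $8N$ numbers. Once users may be excluded, at least $2^{N/4}$ numbers are necessary.

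### C. Implementation with finitely many bits

In practice the operator receives finite messages and may tolerate an additive loss of $\varepsilon$ per user. The exponential cost can then be avoided on networks of bounded degree, by transmitting an approximation of every utility function. For a concave function of $d$ variables this takes on the order of $\varepsilon^{-d/2}$ bits [22]. On a given network prices do far better than this. Under admission control, no mechanism does better in the worst case.

**Theorem 3.** *Consider admission control. Fix $\Delta\ge3$ and put $d=\Delta+1$. There are positive constants $c,C,\varepsilon_0$, depending only on $\Delta$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(a) On every candidate network of maximum degree at most $\Delta$, there is a game form with at most $CN\varepsilon^{-d/2}$ bits that is $(1,\varepsilon N)$-efficient on normalized economies. It balances the budget at all messages, and in these economies every equilibrium payoff is at least $-\varepsilon$.*

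*(b) For every $N\ge4d\,\varepsilon^{-1/2}$, there is a candidate network with $N$ users and maximum degree $\Delta$ on which any game form that is $(1,\varepsilon N)$-efficient on normalized economies has at least $cN\varepsilon^{-d/2}$ bits.*

Theorems 1–3 are proved in Appendices A–C. Appendix D proves the corollary and gives an example.

## IV. Future directions

Three questions remain open.

First, our upper bounds cover one-way influence, since a utility may ignore some of its arguments, but they need not be tight there. Suppose that one hub affects $N-1$ users who affect nobody else. Each of them gains from admission only when the hub's action lies in an interval. Once these intervals are reported, only $O(N)$ sets of users need to be compared. We do not know which count replaces $D$ for directed networks.

Second, the lower bounds concern pure equilibria of simultaneous game forms. They do not bound the length of the messages actually sent in mixed equilibria or in sequential games.

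Third, it would be useful to identify broad classes of utilities for which the same prices can serve many components.

## References

[1] S. Sharma and D. Teneketzis, "Local public good provisioning in networks: A Nash implementation mechanism," arXiv:1208.0400, 2012.

[2] L. Hurwicz, "Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points," *Rev. Econ. Stud.*, vol. 46, 1979.

[3] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641, 2017.

[4] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222, 2019.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

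[7] C. Tiebout, "A pure theory of local expenditures," *J. Polit. Econ.*, vol. 64, 1956.

[8] A. Mas-Colell, "Efficiency and decentralization in the pure theory of public goods," *Q. J. Econ.*, vol. 94, 1980.

[9] D. Diamantaras, R. Gilles and S. Scotchmer, "Decentralization of Pareto optima in economies with public projects, nonessential private goods and convex costs," *Econ. Theory*, vol. 8, 1996.

[10] F. Bloch and M. Jackson, "The formation of networks with transfers among players," *J. Econ. Theory*, vol. 133, 2007.

[11] S. Mutuswami and E. Winter, "Subscription mechanisms for network formation," *J. Econ. Theory*, vol. 106, 2002.

[12] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[13] F. Sato, "On the informational size of message spaces for resource allocation processes in economies with public goods," *J. Econ. Theory*, vol. 24, 1981.

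[14] S. Reichelstein and S. Reiter, "Game forms with minimal message spaces," *Econometrica*, vol. 56, 1988.

[15] X. Calsamiglia, "Decentralized resource allocation and increasing returns," *J. Econ. Theory*, vol. 14, 1977.

[16] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, 2006.

[17] I. Segal, "The communication requirements of social choice rules and supporting budget sets," *J. Econ. Theory*, vol. 136, 2007.

[18] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel and S. Weltge, "Optimality certificates for convex minimization and Helly numbers," *Oper. Res. Lett.*, vol. 45, 2017.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[20] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, 1981.

[21] T. Saijo, "Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation," *Econometrica*, vol. 56, 1988.

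[22] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[23] P. Bonacich, "Power and centrality: A family of measures," *Amer. J. Sociol.*, vol. 92, 1987.

[24] F. Glover, "Improved linear integer programming formulations of nonlinear integer problems," *Management Sci.*, vol. 22, 1975.

[25] A. Vince, "A lower bound on the average size of a connected vertex set of a graph," *J. Combin. Theory Ser. B*, vol. 152, 2022.

[26] J. Haslegrave, "The path minimises the average size of connected induced subgraphs," *Discrete Math.*, vol. 345, 2022.

[27] D. Kleitman and D. West, "Spanning trees with many leaves," *SIAM J. Discrete Math.*, vol. 4, 1991.

## Appendix A. Proof of Theorem 1

Every payment is received by another user, which proves part (a).

For each $T$ there are at most $e(T)$ contracts of the first two types. There are also $N-1$ contracts of the third type and $N+2L$ action proposals. For fixed labels the outcome is polynomial in the messages. This proves part (c).

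We prove part (b) in three claims. For given rates, let $P_i(G,a)$ be the net payment of user $i$ at the alternative $(G,a)$. Then $\sum_iP_i\equiv0$ and $P_i(\emptyset,a)=0$.

**Claim 1.** *A message profile is an NE if and only if its alternative maximizes $U_i-P_i$ over all alternatives, for every $i$. Every NE allocation is efficient and individually rational.*

**Proof:** The function $P_i$ involves no rate announced by $i$. Both $U_i$ and $P_i$ depend only on $G$ and $(a_j)_{j\in\mathcal R_i}$. User $i$ can give these any values by changing its label and its proposals. This proves the first assertion.

At an NE, comparison with the empty network shows that every payoff is nonnegative. In particular, the actions of admitted users are feasible. Comparing with any other alternative and summing over $i$ cancels the payments, and shows that $W$ is maximal. ∎

For $T\in\mathcal T$, put $V(T):=\max_a\sum_{i\in T}u_i(z^i(T,a))$. Distinct components of a network do not interact. Hence
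$$\sum_{T\sqsubset G}V(T)\le W^*\qquad\text{for all }G\in\mathcal G.\tag{1}$$

**Claim 2.** *For each $T\in\mathcal T$ there are real numbers $l^T_{ij}$ and $\sigma_i^T$, $i\in T$, such that $\sum_{i\in T}\sigma_i^T=V(T)$ and*
$$u_i(z^i(T,a))-\sum_{j:\,ij\in T}\bigl(l^T_{ij}a_j-l^T_{ji}a_i\bigr)\le\sigma^T_i\qquad\text{for all }a\text{ and all }i\in T.\tag{2}$$

**Proof:** Let $\delta=(\delta_{ij})$ have one entry for each ordered pair with $ij\in T$. Let $\psi(\delta)$ be the optimal welfare of $T$ when user $i$ sees $a_j+\delta_{ij}$ in place of $a_j$. By Assumption 2, $\psi$ is finite and concave on the whole space. It therefore has a supergradient $l^T$ at zero:
$$\sup_\delta\,\bigl[\psi(\delta)-l^T\cdot\delta\bigr]=\psi(0)=V(T).$$

Substitute $z_{ij}=a_j+\delta_{ij}$. The left side becomes a supremum over the independent variables $a_i$ and $z_{ij}$. It separates into the sum over $i\in T$ of
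$$\sigma_i^T:=\sup_{a_i,\,(z_{ij})_j}\Bigl[u_i\bigl(a_i,(z_{ij})_j\bigr)-\sum_{j:\,ij\in T}\bigl(l^T_{ij}z_{ij}-l^T_{ji}a_i\bigr)\Bigr],$$
where the coordinates of absent links are zero. Each term exceeds $-\infty$ and their sum is $V(T)$, so each is finite. Taking $z_{ij}=a_j$ gives (2). ∎

**Claim 3.** *Every efficient and individually rational allocation $(G^*,a^*,t^*)$ is an NE allocation.*

**Proof:** Put $\pi_i=U_i(G^*,a^*)-t_i^*$ for all $i$. Then $\pi_i\ge0$ and $\sum_i\pi_i=W^*$. Let the announced rates be these $\pi_i$, $i\ne1$, and the numbers of Claim 2. Choose labels and proposals that produce $(G^*,a^*)$.

At the empty network each payoff is $0\le\pi_i$. Now consider any alternative with $G\neq\emptyset$. By (2), a user $i\ne1$ obtains at most $\pi_i$, whether or not it is admitted. By (2) and (1), user 1 obtains at most
$$\sum_{T\sqsubset G}\ \sum_{i\in T}\sigma_i^T-\sum_{i\ne1}\pi_i\ \le\ W^*-\sum_{i\ne1}\pi_i=\pi_1.$$

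At $(G^*,a^*)$ the payoffs sum to $W^*=\sum_i\pi_i$. Every user therefore obtains exactly its upper bound $\pi_i$. The taxes equal $t^*$, and the profile is an NE by Claim 1. ∎

Such an allocation exists: take a solution of $(P_C)$ and choose taxes that give each user the payoff $W^*/N$. This completes the proof.

## Appendix B. Proof of Theorem 2

Claim 4 is the exchange argument. Claims 5 and 6 construct the affine pieces of the utilities. Claim 7 shows that an equilibrium message determines these pieces.

**Claim 4.** *Let a game form be $(\alpha,\eta)$-efficient on normalized economies, and let two normalized economies $u,\tilde u$ have a common NE. Form $u'$ and $u''$ by exchanging the utilities of some set of users between $u$ and $\tilde u$. Then*
$$\alpha\bigl(W^*(u')+W^*(u'')\bigr)\le W^*(u)+W^*(\tilde u)+2\eta.$$

**Proof:** A user's equilibrium condition involves only its own utility. The common NE is therefore also an NE of $u'$ and of $u''$. At its outcome, the welfare of $u'$ plus that of $u''$ equals the welfare of $u$ plus that of $\tilde u$. The former sum is at least $\alpha(W^*(u')+W^*(u''))-2\eta$. The latter is at most $W^*(u)+W^*(\tilde u)$. ∎

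Give each link of $\Gamma$ a weight $c_{ij}=c_{ji}\in(0,\frac1{8N})$. For $T\in\mathcal T$, let $a^T$ be the unique solution of
$$a_i^T=\tfrac12+\sum_{j:\,ij\in T}c_{ij}a_j^T,\qquad i\in T.\tag{3}$$
These numbers are weighted Bonacich centralities [23]. The weights at each user sum to at most $1/8$, so $a_i^T\in[\frac12,\frac47]$. Put $y^{i,T}:=z^i(T,a^T)$.

**Claim 5.** *The weights can be chosen so that $y^{i,T}\ne y^{i,T'}$ whenever $T$ and $T'$ are distinct members of $\mathcal T$ containing $i$.*

**Proof:** By (3), $2a_i^T$ is the sum, over all walks in $T$ starting at $i$, of the product of the weights along the walk.

Distinct connected graphs containing $i$ have different sets of links. Suppose that some link belongs to $T$ but not to $T'$. A walk from $i$ in $T$ uses this link, so $a_i^T$ is strictly increasing in its weight. The number $a_i^{T'}$ does not depend on that weight. Thus $a_i^T-a_i^{T'}$ is a nonzero rational function of the weights.

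There are finitely many such functions. Choose weights at which none of them vanishes. ∎

**Claim 6.** *There are affine functions $\lambda_i^T$ on $\mathbb R^{\mathcal R_i}$, for $i\in T\in\mathcal T$, such that*
$$\sum_{i\in T}\lambda_i^T(z^i(T,a))=0\quad\text{for all }a,\tag{4}$$
$$\lambda_i^T(y^{i,T})<\lambda_i^{T'}(y^{i,T})\quad\text{for all }T'\ne T\text{ containing }i.\tag{5}$$

**Proof:** Define
$$f_i(z)=\sum_{j\in\mathcal R_i\setminus\{i\}}z_iz_j(z_i-z_j),$$
and let $\lambda_i^T$ be the first-order Taylor polynomial of $f_i$ at $y^{i,T}$.

In the sum $\sum_{i\in T}f_i(z^i(T,a))$, an absent link contributes zero. A link of $T$ contributes two opposite terms. The sum is therefore identically zero. Views are linear in $a$, so the left side of (4) is the first-order Taylor polynomial of this sum at $a^T$. This proves (4).

The function $f_i$ need not be concave. However, by (3), all the points $y^{i,T}$ lie in the same convex set
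$$H_i=\Bigl\{z\in[0,1]^{\mathcal R_i}:\ z_i=\tfrac12+\sum_{j\ne i}c_{ij}z_j\Bigr\}.$$
We show that $f_i$ is strictly concave on $H_i$.

Let $h\ne0$ be a direction with $h_i=\sum_{j\ne i}c_{ij}h_j$, and put $r^2=\sum_{j\ne i}h_j^2>0$. Then $\sum_{j\ne i}|h_j|\le\sqrt N\,r$ and $|h_i|\le r/(8\sqrt N)$. At a point of $H_i$, the second derivative of $f_i$ in direction $h$ is
$$2h_i^2\sum_{j\ne i}z_j+4h_i\sum_{j\ne i}(z_i-z_j)h_j-2z_ir^2\ \le\ \Bigl(\frac1{32}+\frac12-1\Bigr)r^2<0.$$

The points $y^{i,T}$ and $y^{i,T'}$ are distinct by Claim 5. Strict concavity therefore gives
$$\lambda_i^{T'}(y^{i,T})>f_i(y^{i,T})=\lambda_i^T(y^{i,T}),$$
which is (5). ∎

Multiply all the functions $\lambda_i^T$ by one small positive constant, so that their slopes and their values on the unit cube are at most $1/2$ in absolute value. Properties (4) and (5) are unchanged.

We now perturb these functions. Consider collections $\theta=(\theta_i^T)$ of affine functions such that $\theta_i^T$ involves only $z_i$ and the coordinates $z_j$ with $ij\in T$, and
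$$\sum_{i\in T}\theta_i^T(z^i(T,a))=0\quad\text{for all }a\text{ and all }T\in\mathcal T.\tag{6}$$
For a given $T$ there are $e(T)$ slopes and $|T|$ intercepts. Condition (6) imposes one equation for each action and one for the constant term. These $|T|+1$ equations involve disjoint nonempty sets of coefficients, so they are independent. The collections therefore form a vector space of dimension
$$k:=\sum_{T\in\mathcal T}\bigl(e(T)-1\bigr)=D-|\mathcal T|.$$

Define the economy $u^\theta$ by $\mathcal A_i=[0,1]$ and
$$u_i^\theta(z)=\min_{T\in\mathcal T:\ i\in T}\ \bigl(\lambda_i^T+\theta_i^T\bigr)(z)\qquad\text{for }z_i\in[0,1].\tag{7}$$
A user that belongs to no $T$ is given the zero function. The functions (7) are concave in $z$, and they are continuous and semialgebraic in $(\theta,z)$.

By the strict inequalities (5), there are an open ball $\Theta$ around zero and open balls $B^T\subset(0,1)^{|T|}$ around the points $a^T$ with the following properties. For every $\theta\in\Theta$, the economy $u^\theta$ is normalized. Moreover, for every $a\in B^T$ and $i\in T$, the minimum in (7) at $z^i(T,a)$ is attained by $T$.

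By (4), (6) and (7), the welfare of a component $T$ is never positive, and it equals zero on $B^T$. Hence $W^*(u^\theta)=0$ for all $\theta\in\Theta$.

Define
$$\|\theta\|:=\max_{i\in T\in\mathcal T}\ \sup_{a\in B^T}\bigl|\theta_i^T(z^i(T,a))\bigr|.$$
This is a norm, because the coordinates on which $\theta_i^T$ depends range over an open set.

**Claim 7.** *Let a game form be $(\alpha,\eta)$-efficient on normalized economies. If $\theta,\tilde\theta\in\Theta$ and the economies $u^\theta,u^{\tilde\theta}$ have a common NE, then $\|\theta-\tilde\theta\|\le2\eta/\alpha$.*

**Proof:** Fix $i\in T\in\mathcal T$ and $a\in B^T$. Exchange only user $i$ between the two economies, obtaining $u'$ and $u''$. Claim 4 gives
$$W^*(u')+W^*(u'')\le2\eta/\alpha.$$
Both terms are nonnegative, so each is at most $2\eta/\alpha$.

Choose $G\in\mathcal G$ with $T\sqsubset G$. Use the actions $a$ on $T$ and the actions $a^{T'}$ on every other component $T'$. This alternative has welfare zero in $u^\theta$ and in $u^{\tilde\theta}$. Its welfare in the two exchanged economies is therefore
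$$\pm\,(\tilde\theta_i^T-\theta_i^T)(z^i(T,a)),$$
with one sign in each. Both values are at most $2\eta/\alpha$, which proves the claim. ∎

For part (a), take $\eta=0$. Regularity gives a continuous selection of equilibria on an open subset of $\Theta$. On a smaller open ball its labels are constant. By Claim 7, the real part of the selection is injective on that ball. By invariance of domain, an open subset of $\mathbb R^k$ has no continuous injection into $\mathbb R^n$ for $n<k$. The dimension is thus at least $k$.

For part (b), take a maximal subset of $\Theta$ whose pairwise distances exceed $2\eta/\alpha$. The closed balls of radius $2\eta/\alpha$ around its points cover $\Theta$. Comparing volumes shows that the subset has at least $c(\alpha/\eta)^k$ points. By Claim 7, the corresponding economies have pairwise disjoint sets of NE, and each of these sets is nonempty. This completes the proof.

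## Appendix C. Proof of Theorem 3

Claim 8 proves part (a). Claims 9 and 10 prove part (b).

**Claim 8.** *A game form with the properties in Theorem 3(a) exists.*

**Proof:** Put $\delta=\varepsilon/(d+2)$ and $M=\lceil1/\delta\rceil$. By Bronshtein's theorem [22], the concave functions on a unit cube of dimension at most $d$ that are bounded by 1 and 1-Lipschitz have a $\delta$-net in the uniform norm whose logarithmic size is $O_d(\delta^{-d/2})$.

Give each user a *state*, which is either "excluded" or an action in $\{0,1/M,\dots,1\}$. Identify the states with $\mathbb Z_{M+2}$. The messages are as follows.

- User 1 sends a vector in $\mathbb Z_{M+2}^N$.
- Each user $i\ne1$ sends such a vector supported on $\mathcal R_i$.
- For each $i\ne1$, a fixed user other than $1$ and $i$ announces a function $\hat u_i$ from the net.

The states are given by the sum of the vectors. Define $\hat U_i$ from $\hat u_i$ as in Assumption 3. Each user $i\ne1$ pays $\hat U_i(G,a)$ to user 1. It pays user 1 a further $2\delta$ if its own vector is nonzero. The budget is balanced, and the number of bits is $O_d(N\varepsilon^{-d/2})$.

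*Existence.* Announce each $\hat u_i$ within $\delta$ of $u_i$. Let all users $i\ne1$ send the zero vector. Let user 1 choose states that maximize $U_1+\sum_{i\ne1}\hat U_i$. Then user 1 has no profitable deviation. Any other user obtains at least $-\delta$, and would obtain at most $\delta-2\delta$ with a nonzero vector. Announced functions do not affect the payoff of their announcer. This profile is an NE.

*Efficiency.* Let $o$ be the alternative at any NE, and let $o'$ be any alternative on the grid. A user $i\ne1$ can make the states in $\mathcal R_i$ agree with $o'$. Hence
$$(U_i-\hat U_i)(o)\ge(U_i-\hat U_i)(o')-2\delta.$$
User 1 can obtain $o'$ without changing the fees of $2\delta$ that it receives. Hence
$$\Bigl(U_1+\sum_{i\ne1}\hat U_i\Bigr)(o)\ge\Bigl(U_1+\sum_{i\ne1}\hat U_i\Bigr)(o').$$
Adding these inequalities gives $W(o)\ge W(o')-2\delta N$. Rounding an optimum to the grid loses at most $d\delta N$. Therefore $W(o)\ge W^*-\varepsilon N$.

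Finally, a user $i\ne1$ can exclude itself at a cost of at most $2\delta\le\varepsilon$. User 1 can exclude everyone at no cost. This gives the bound on payoffs. ∎

For the lower bound, fix an integer $m\ge1$ and put
$$\zeta=4^{-m},\qquad\mathcal Y=\{0,2^{-m},\dots,1-2^{-m}\}^d.$$
We build a network in which admission decisions spell out the binary digits of a point of $\mathcal Y$. That point becomes the view of two users, called probes. The other users compensate exactly for the curvature of the probes' utilities. The compensation uses a standard linearization of products with a binary variable [24].

**The network.** A *converter* has levels $k=1,\dots,m$, and level $k$ contains $2^{k-1}$ *adders*. Each adder $x$ is linked to its own *switch* $s(x)$ and its own *splitter*. Each splitter of level $k<m$ is linked to two adders of level $k+1$. Every adder $x$ beyond level 1 has exactly one such *parent* splitter $p(x)$. At level 1 we use the convention $a_{p(x)}=0$.

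A *block* consists of $d$ converters and $2^{m-1}$ pairs of *probes*. The $q$th pair is served by the $q$th last-level splitters $o_1,\dots,o_d$ of the $d$ converters. Each probe $v$ of the pair is linked to its own *relays* $r_1,\dots,r_{d-1}$. Relay $r_h$ is linked to $o_h$, and $r_1$ is also linked to $o_d$. We order the view of $v$ as
$$z=(a_{r_1},\dots,a_{r_{d-1}},a_v).$$

Probes have degree $\Delta$, and all other users have degree at most three. A block has at most $4d2^m$ users. For $N\ge4d2^m$, take $\lfloor N/(4d2^m)\rfloor$ disjoint blocks. Make the remaining users isolated, with zero utility. The total number $P$ of pairs satisfies $P\ge N/(16d)$.

**The utilities.** Each probe $v$ has a private table $\theta_v:\mathcal Y\to\{0,1\}$. Put $\rho(b,w)=\frac12\min(b,w)+\frac14b$. The *raw* utilities are the following concave functions.

| User | Raw utility |
|---|---|
| switch $s$ | $-8\lvert a_s-1\rvert$ |
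| adder $x$ of level $k$ | $-8\lvert a_x-\frac12(a_{p(x)}+a_{s(x)})\rvert+2^{k-m+1}\rho(a_{s(x)},a_{p(x)})$ |
| splitter $o$ of adder $x$ | $-8\lvert a_o-a_x\rvert$ |
| relay $r_1$ of probe $v$ | $-8\lvert a_{r_1}-a_{o_1}\rvert-8\lvert a_v-a_{o_d}\rvert$ |
| relay $r_h$, $h\ge2$ | $-8\lvert a_{r_h}-a_{o_h}\rvert$ |
| probe $v$ | $\min_{y\in\mathcal Y}\{\lVert y\rVert_2^2-2y\cdot z+\zeta\theta_v(y)\}$ |

Add $d+16$ to each raw utility except those of the switches. Then divide all utilities by $\Lambda:=d+18$. The resulting economy is normalized, and every user other than a switch has nonnegative utility on the unit cube. Let $W_0$ be the sum of the added constants after division by $\Lambda$.

**Claim 9.** *For all tables,*
$$\max_{y\in\mathcal Y}\sum_v\theta_v(y)\ \le\ \frac\Lambda\zeta\,(W^*-W_0)\ \le\ \sum_{\text{pairs }\{v,v'\}}\ \max_{y\in\mathcal Y}\bigl(\theta_v(y)+\theta_{v'}(y)\bigr).$$

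**Proof:** Admitting an excluded user with action zero changes no other user's view. If that user is not a switch, welfare does not decrease. We may therefore assume that all users other than switches are admitted.

Put $b_s=1$ if switch $s$ is admitted. Otherwise put $b_s=0$ and $a_s=0$. The *ideal actions* $a^*$ set $a_s^*=b_s$ and make every other absolute value in the table vanish. They lie in $[0,1]$.

*Welfare at the ideal actions.* Follow a path from level 1 to a last-level splitter. Let $b_k$ and $w_k$ be the ideal actions of its switch and its splitter at level $k$, with $w_0=0$. Then $w_k=(w_{k-1}+b_k)/2$. Since $b_k\in\{0,1\}$,
$$w_k^2=\tfrac14w_{k-1}^2+\rho(b_k,w_{k-1}).$$
It follows that
$$w_m=\sum_{k=1}^m2^{k-m-1}b_k,\qquad w_m^2=\sum_{k=1}^m4^{k-m}\rho(b_k,w_{k-1}).$$
Thus the two probes of a pair have the same view $y\in\mathcal Y$.

An adder of level $k$ lies on $2^{m-k}$ of these paths, and $2\cdot2^{m-k}4^{k-m}=2^{k-m+1}$. The $\rho$-terms of all adders therefore sum to $\sum_{\text{pairs}}2\|y\|_2^2$.

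Distinct points of $\mathcal Y$ are at squared distance at least $\zeta$. The raw utility of a probe $v$ with view $y\in\mathcal Y$ is therefore $-\|y\|_2^2+\zeta\theta_v(y)$. The squares cancel, and the total raw welfare is
$$\zeta\sum_{\text{pairs }\{v,v'\}}\bigl(\theta_v(y)+\theta_{v'}(y)\bigr),\tag{8}$$
where $y$ is the view of the pair in question.

Any given $y\in\mathcal Y$ can be made the view of all pairs at once. To do so, set all level-$k$ switches in each block's $h$th converter to the corresponding binary digit of $y_h$. This proves the left inequality.

*Other actions do no better.* Keep the switches' admission decisions fixed, and take any feasible actions $a$. Let $\Xi$ be the sum of all absolute values in the table over admitted users, so that the penalties total $8\Xi$. Let $\Xi_k$ be the part of $\Xi$ arising at level $k$ of the converters. Let $E_k$ be the sum of $|a_o-a_o^*|$ over all splitters of level $k$, with $E_0=0$.

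A parent passes half of its error to each of two adders. Hence $E_k\le E_{k-1}+\Xi_k$, and so $E_k\le\Xi_1+\dots+\Xi_k$.

The function $\rho$ is $\frac34$-Lipschitz in its first argument and $\frac12$-Lipschitz in its second. The $\rho$-terms of level $k$ thus differ from their ideal values by at most
$$2^{k-m+1}(E_{k-1}+\Xi_k)\le2^{k-m+1}\Xi$$
in total. The sum over all levels is at most $4\Xi$.

Each last-level splitter serves two probes, so the probes' views have total $\ell_1$-error at most $2\Xi$. Their raw utilities have slopes at most 2, so they change by at most $4\Xi$ in total.

The combined gain is at most $8\Xi$, which the penalties offset. Raw welfare is therefore at most (8). This proves the right inequality. ∎

Let $m$ be the largest integer with $4^{-m}>128\,d\Lambda\varepsilon$. For small $\varepsilon$ we have $m\ge1$ and
$$(512\,d\Lambda\varepsilon)^{-1/2}\le2^m\le\varepsilon^{-1/2}.$$
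In particular, the network exists for every $N\ge4d\varepsilon^{-1/2}$.

**Claim 10.** *Put $n=P(2^{md}-1)$. On this network, a game form that is $(1,\varepsilon N)$-efficient on normalized economies has at least $e^{n/8}$ message profiles.*

**Proof:** Designate a first probe $v$ in each pair $\{v,v'\}$. Consider tables with $\theta_v(0)=0$ and $\theta_{v'}=1-\theta_v$. They are indexed by binary words of length $n$. By Claim 9, all of these economies have
$$W^*=W_0+\zeta P/\Lambda.$$

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ words. A greedy choice therefore gives at least $e^{n/8}$ words whose pairwise distances exceed $n/4$.

Suppose that the economies of two such words have a common NE. By averaging, there is $y\in\mathcal Y$ at which the words differ for at least $P/4$ pairs. Form $u'$ by giving each probe whichever of its two tables is larger at $y$, breaking ties arbitrarily. Form $u''$ from the remaining tables.

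In $u'$, the two entries at $y$ sum to 2 for each pair on which the words differ at $y$, and to 1 for every other pair. In $u''$, the two entries at the point $0$ sum to 1 for every pair. Claim 9 gives
$$W^*(u')\ge W_0+\frac{5\zeta P}{4\Lambda},\qquad W^*(u'')\ge W_0+\frac{\zeta P}\Lambda.$$

Claim 4 now implies $\zeta P/(4\Lambda)\le2\varepsilon N$. Since $P\ge N/(16d)$, this gives $\zeta\le128\,d\Lambda\varepsilon$, contrary to the choice of $m$. The chosen economies therefore have pairwise disjoint, nonempty sets of NE. ∎

The number $n$ is at least a constant, depending only on $d$, times $N\varepsilon^{-d/2}$. This proves part (b).

## Appendix D. Proof of Corollary 1 and an example

For part (a), note that in both applications every single user and every single link forms a member of $\mathcal T$. Hence $2N+2L\le2|\mathcal T|$. Theorems 1 and 2 give the two bounds.

For part (b), we use a theorem of Vince [25] and Haslegrave [26]: in a connected graph on $N$ vertices, the nonempty connected induced subgraphs have on average at least $(N+2)/3$ vertices. A connected graph $T$ satisfies $e(T)\ge3|T|-2$. Therefore $D\ge N|\mathcal T|$, and part (a) gives the result.

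For part (c), first consider admission control. A connected graph of minimum degree at least three has a spanning tree with at least $N/4+2$ leaves [27]. Removing any set of these leaves gives a connected induced subgraph. Thus $|\mathcal T|\ge2^{N/4}$, and
$$D-|\mathcal T|\ge(N-1)|\mathcal T|\ge2^{N/4}.$$
Now consider link formation. There are $2^{L-N+1}$ subgraphs that contain a fixed spanning tree, and each contributes at least 1 to $D-|\mathcal T|$. Since $L\ge3N/2$, their number is at least $2^{N/2}$. ∎

As an example, consider admission control on a path of $N$ users. There are $N-k+1$ possible components with $k$ users, and each has $e(T)=3k-2$. Hence
$$|\mathcal T|=\frac{N(N+1)}2,\qquad D=\frac{N^2(N+1)}2.$$
For every $0<\alpha\le1$, Corollary 1 gives
$$\frac{(N-1)N(N+1)}2\ \le\ n^*(\alpha)\ \le\ \frac{N(N+1)(N+2)}2.$$
Even when no user has more than two neighbors, admission control on a path thus requires a message space of dimension $(1+o(1))N^3/2$.
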